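# A Short Proof of the Generalized Sauer Lemma for Multi-Class Margin Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guermeur's theory of multi-class support vector machines rests on a bound on the covering numbers of vector-valued classes in terms of the M-fat-shattering dimension. This note derives the bound, in a slightly stronger form, from a single extremal choice. Each function is assigned a maximal set of points satisfying one inequality. These sets are small, and two functions that share their set and their discretized values on it are close on the whole sample. The proof uses no induction, no algorithm and no outside theorem.

**Key-words:** Multi-class discriminant analysis, covering numbers, M-fat-shattering dimension, Sauer's lemma

## 1 Introduction

Sauer's lemma [14] turns a combinatorial dimension into a bound on the number of behaviours of a class on a sample. Alon, Ben-David, Cesa-Bianchi and Haussler [2] obtained its counterpart for real-valued functions. Guermeur [10] carried their recursive argument over to functions with values in $\mathbb{R}^Q$. The outcome, Theorem 4 in [10], is the central result of that report, since it links the guaranteed risk of a multi-class model to its M-fat-shattering dimension. The simplest route to bounds of this kind that we know in the literature goes through the disambiguation algorithm of Alon, Hanneke, Holzman and Moran [3], applied to real-valued classes in [1]. We keep the quantity used in both [2] and [3], the number of shattered sets, and show that the recursion and the algorithm can both be replaced with the choice of a maximal set.

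Section 2 states the result to be proved, and Section 3 contains the whole proof. Section 4 draws two further consequences from the same lemma. Section 5 compares the argument with earlier ones and identifies what it borrows from them.

## 2 Capacity of Multi-Class Discriminant Models

Let $Q \geq 3$ and let $\mathcal{H}$ be a nonempty set of functions $h=[h_k]$ from a set $\mathcal{X}$ into $\mathbb{R}^Q$. For $\gamma\in(0,1]$, let $\pi_\gamma(t)=\max(-\gamma,\min(t,\gamma))$ and

$$\Delta h^\gamma_k(x)=\pi_\gamma\Big(\tfrac12\big(h_k(x)-\max_{l\neq k}h_l(x)\big)\Big),\qquad \Delta\mathcal{H}^\gamma=\{\Delta h^\gamma : h\in\mathcal{H}\}.$$

We shall only use the fact that these functions take their values in $[-\gamma,\gamma]^Q$.

**Definition 1 (Covering numbers)** *Let $\mathcal{G}$ be a set of functions from $\mathcal{X}$ into $\mathbb{R}^Q$. A sample $s\in\mathcal{X}^{2m}$ induces the pseudo-metric*

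$$d_{l_\infty,l_\infty(s)}(g,g')=\max_{x\in s}\max_{k}|g_k(x)-g'_k(x)|.$$

*$\mathcal{N}_{\infty,\infty}(\epsilon,\mathcal{G},2m)$ is the maximum over $s$ of the least number of closed balls of radius $\epsilon$ that cover $\mathcal{G}$.*

The covers built in our proofs have their centers in $\mathcal{G}$, so the results hold whether or not this is required.

**Definition 2 (M-fat-shattering dimension [10])** *Distinct points $x_1,\dots,x_q$ are M-$\epsilon$-shattered by $\mathcal{G}$ if there are reals $b_i$ and indices $c_i\in\{1,\dots,Q\}$ such that, for every $y\in\{-1,1\}^q$, some $g\in\mathcal{G}$ satisfies*

$$y_i\,(g_{c_i}(x_i)-b_i)\geq\epsilon\qquad(1\leq i\leq q).$$

*$\text{M-fat}_{\mathcal{G}}(\epsilon)$ is the supremum of the values of $q$ for which such points exist.*

**Theorem 1 (Guermeur, Theorem 4 in [10])** *If $d=\text{M-fat}_{\Delta\mathcal{H}^\gamma}(\gamma/8)<2m$, then*

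$$\mathcal{N}_{\infty,\infty}(\gamma/2,\Delta\mathcal{H}^\gamma,2m)\leq 2\left(2mQ9^Q\right)^{d\log_2(18emQ/d)}. \tag{1}$$

Throughout, a power whose exponent has the form $d\log_2(\cdot/d)$ is read as $1$ when $d=0$.

## 3 Covering Numbers and Fingerprints

### 3.1 Definitions

Let $S$ and $V$ be nonempty finite sets, and let $\Psi$ be a nonempty finite family of maps from $V$ into $\{-1,0,1\}$. Let $\mathcal{F}$ be a nonempty set of functions from $S$ into $V$.

**Definition 3 ($\Psi$-shattering [7])** *A* frame *is a set $\{(x_1,\psi_1),\dots,(x_q,\psi_q)\}\subseteq S\times\Psi$ in which the points $x_i$ are distinct. It is* shattered *by $\mathcal{F}$ if, for every $y\in\{-1,1\}^q$, some $f\in\mathcal{F}$ satisfies $\psi_i(f(x_i))=y_i$ for all $i$. We write $\sigma(\mathcal{F})$ for the number of shattered frames and $\Psi\text{-dim}(\mathcal{F})$ for their largest cardinality.*

Every nonempty class shatters the empty frame, so $\sigma(\mathcal{F})\geq1$.

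**Definition 4 (Conflict)** *Two functions $f$ and $g$* conflict *if $\psi(f(x))\,\psi(g(x))=-1$ for some $(x,\psi)\in S\times\Psi$.*

### 3.2 Lemmas

**Lemma 1** *Each $f\in\mathcal{F}$ can be assigned a subset of $S\times V$ of cardinality at most $\log_2\sigma(\mathcal{F})$, its* fingerprint, *in such a way that functions with the same fingerprint do not conflict.*

**Proof** For $T\subseteq S$, let $\mathcal{F}[f,T]$ be the set of functions in $\mathcal{F}$ that agree with $f$ on $T$. Choose a set $T$, maximal for inclusion, such that

$$2^{|T|}\,\sigma(\mathcal{F}[f,T])\leq\sigma(\mathcal{F}). \tag{2}$$

This is possible because the empty set satisfies (2). The fingerprint of $f$ is $\{(x,f(x)):x\in T\}$. Since $\mathcal{F}[f,T]$ contains $f$, (2) gives $|T|\leq\log_2\sigma(\mathcal{F})$.

Suppose that $f$ and $g$ have the same fingerprint, and that $\psi(f(x))=1$ and $\psi(g(x))=-1$. They share the set $T$ and the class $\mathcal{F}_0=\mathcal{F}[f,T]=\mathcal{F}[g,T]$, and $x\notin T$. Consider the subclasses $\mathcal{F}_+=\mathcal{F}[f,T\cup\{x\}]$ and $\mathcal{F}_-=\mathcal{F}[g,T\cup\{x\}]$ of $\mathcal{F}_0$. As $T$ is maximal for both functions,

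$$\sigma(\mathcal{F}_\pm)>2^{-|T|-1}\sigma(\mathcal{F})\geq\tfrac12\,\sigma(\mathcal{F}_0). \tag{3}$$

Within each of these subclasses all functions agree at $x$, so neither shatters a frame involving $x$. A frame shattered by either subclass is shattered by $\mathcal{F}_0$. If $W$ is shattered by both, then $\mathcal{F}_0$ also shatters the new frame $W\cup\{(x,\psi)\}$. Therefore

$$\sigma(\mathcal{F}_0)\geq\sigma(\mathcal{F}_+)+\sigma(\mathcal{F}_-), \tag{4}$$

which contradicts (3). ∎

It remains to count the fingerprints.

**Lemma 2** *If $|S|\leq N$ and $\Psi\text{-dim}(\mathcal{F})\leq d\leq N$, with $d$ and $N$ integers, then the number of distinct fingerprints is at most*

$$\left(eN|V|/d\right)^{d\log_2(eN|\Psi|/d)}.$$

**Proof** If $d=0$, then $\sigma(\mathcal{F})=1$ and every fingerprint is empty. Otherwise, for any integer $M\geq d$ and any real $r\geq d$,

$$\sum_{0\leq i\leq r}\binom Mi\leq\Big(\frac Md\Big)^{r}\Big(1+\frac dM\Big)^M\leq\Big(\frac{eM}d\Big)^{r}. \tag{5}$$

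Shattered frames are subsets of $S\times\Psi$ with at most $d$ elements, so (5) gives $\sigma(\mathcal{F})\leq(eN|\Psi|/d)^d$. Fingerprints are thus subsets of $S\times V$ with at most $r=d\log_2(eN|\Psi|/d)$ elements. Since $r\geq d$, (5) with $M=N|V|$ gives the result. ∎

### 3.3 Application to the covering number of $\Delta\mathcal{H}^\gamma$

**Theorem 2** *Let $\mathcal{G}$ be a nonempty set of functions from $\mathcal{X}$ into $[-\gamma,\gamma]^Q$. If $d=\text{M-fat}_{\mathcal{G}}(\gamma/8)\leq2m$, then*

$$\mathcal{N}_{\infty,\infty}(\gamma/2,\mathcal{G},2m)\leq\left(2em9^Q/d\right)^{d\log_2(14emQ/d)}. \tag{6}$$

**Proof** Let $S$ be the set of points of a sample of size $2m$, and let $\eta=\gamma/4$. The discretizations $x\mapsto[\lfloor g_k(x)/\eta\rfloor]$ of the functions $g\in\mathcal{G}$ form a class $\mathcal{F}$ of functions from $S$ into $V=\{-4,\dots,4\}^Q$. Let $\Psi$ consist of the $7Q$ maps

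$$\psi_{k,j}(v)=\operatorname{sign}(v_k-j)\qquad(1\leq k\leq Q,\ -3\leq j\leq3),$$

with $\operatorname{sign}(0)=0$. On the discretization of $g(x)$, the map $\psi_{k,j}$ equals $1$ exactly when $g_k(x)\geq(j+1)\eta$, and $-1$ exactly when $g_k(x)<j\eta$. So if $\mathcal{F}$ shatters a frame $\{(x_i,\psi_{k_i,j_i})\}$, its points are M-$\gamma/8$-shattered by $\mathcal{G}$, with $c_i=k_i$ and $b_i=(j_i+\frac12)\eta$. Hence $\Psi\text{-dim}(\mathcal{F})\leq d$.

If $|g_k(x)-g'_k(x)|\geq\gamma/2$ for some $x\in S$ and some $k$, then an integer $j$ lies strictly between the two discretized values, and the discretizations of $g$ and $g'$ conflict. By Lemma 1, functions whose discretizations have the same fingerprint are therefore at distance less than $\gamma/2$. Taking one function of $\mathcal{G}$ for each fingerprint gives a $\gamma/2$-cover, and Lemma 2 with $N=2m$ bounds its size. ∎

**Proof of Theorem 1** Take $\mathcal{G}=\Delta\mathcal{H}^\gamma$. If $d=0$, the covering number is $1$. If $d\geq1$, then $e/d<3\leq Q$, so the base and the exponent in (6) are both smaller than those in (1). ∎

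## 4 Further Consequences

This section is not needed for Theorem 1.

### 4.1 Packing numbers of integer-valued classes

Lemma 1 also yields the main combinatorial lemma of [10]. Let $\mathcal{F}$ be a set of functions from a finite set $S$ into $V=\{-n,\dots,n\}^Q$. Its *M-strong dimension* is given by Definition 2 with $\epsilon=1$ and $b_i\in\{-n,\dots,n\}$.

**Proposition 1** *Suppose that $\mathcal{F}$ has M-strong dimension $d\geq1$, and let $\phi=\sum_{i=1}^d\binom{|S|}i(Q(2n+1))^i$. A subset of $\mathcal{F}$ whose members are pairwise at $d_{l_\infty,l_\infty(S)}$-distance at least $2$ has cardinality at most*

$$\left(1+|S|(2n+1)^Q\right)^{\lfloor\log_2\phi\rfloor}.$$

This is strictly less than the bound $2(|S|Q(2n+1)^Q)^{\lceil\log_2\phi\rceil}$ of Lemma 4 in [10].

**Proof** Use the maps $\operatorname{sign}(v_k-j)$ with $|j|\leq n-1$. Shattered frames have at most $d$ elements, so

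$$\sigma(\mathcal{F})\leq1+\sum_{i=1}^d\binom{|S|}i(Q(2n-1))^i\leq\phi.$$

Functions at distance at least $2$ conflict, and thus have distinct fingerprints. Each fingerprint can be written as a list of $\lfloor\log_2\phi\rfloor$ entries, each of which is blank or belongs to $S\times V$. ∎

### 4.2 Choice of the scale

The margin $\gamma/8$ can be brought arbitrarily close to $\gamma/4$. For scalar functions, improvements of this kind appear in [6, 1]. Here they only require a finer grid.

**Proposition 2** *Let $\mathcal{G}$ be a nonempty set of functions from $\mathcal{X}$ into $[-\gamma,\gamma]^Q$ and let $p\geq1$ be an integer. If $d=\text{M-fat}_{\mathcal{G}}\big(\frac{p}{p+1}\cdot\frac\gamma4\big)\leq2m$, then*

$$\mathcal{N}_{\infty,\infty}(\gamma/2,\mathcal{G},2m)\leq\left(2em(4p+5)^Q/d\right)^{d\log_2(2em(3p+4)Q/d)}.$$

**Proof** Repeat the proof of Theorem 2 with $\eta=\gamma/(2p+2)$ and $V=\{-2p-2,\dots,2p+2\}^Q$. For $-2p-1\leq j\leq p+2$, let $\psi_{k,j}(v)$ be $1$ if $v_k\geq j+p$, $-1$ if $v_k<j$, and $0$ otherwise. The points of a shattered frame are M-$p\eta/2$-shattered with $b_i=(j_i+p/2)\eta$, so $\Psi\text{-dim}(\mathcal{F})\leq d$. Two values at distance at least $\gamma/2$ have discretizations $u\geq u'+p+1$, which produces a conflict for $j=u'+1$. Lemmas 1 and 2 then apply as before. ∎

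## 5 Alternative Approaches

The proof in [10] follows [2]. It passes from covering to packing numbers and introduces an extremal function of two variables. A recurrence for this function is obtained by pairing functions and applying the pigeonhole principle twice. The recurrence is then iterated, with a case distinction, and a separate induction bounds a binomial sum. Section 3 needs none of these steps.

One of those steps also requires repair. In the proof of Lemma 4 in [10], subclasses obtained by fixing one component at a point $x_0$ are asserted to be pairwise separated away from $x_0$. However, two of their members may be separated only by another component at $x_0$. The difficulty does not arise in Lemma 1, and Proposition 1 confirms the statement concerned.

The closest earlier argument is the proof of Theorem 12 in [3], on partial binary functions. It scans the domain in a fixed order while maintaining a subclass. At each point it predicts the label that preserves more shattered sets, and it restricts the subclass after each mistake. One then checks that every mistake at least halves the number of shattered sets, and that the output can be reconstructed from the positions of the mistakes. Real-valued classes are handled in [1] by applying that theorem repeatedly to balls of decreasing radius. These statements do not directly give (1), since treating the pairs $(x,k)$ as points can multiply the dimension by a factor of order $Q$.

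Lemma 1 owes to [3] the idea that each recorded point should pay for a halving of $\sigma$. The simplification comes from comparing two functions with the same fingerprint, so that nothing has to be predicted or reconstructed. This removes the order on the points, the prediction rule, the evolving subclass and the decoding argument. Moreover, condition (2) makes sense for any alphabet. All components and all thresholds are therefore treated at once, with no reduction to binary functions and no iteration over radii.

The other ingredients are classical. Inequality (4) is the counting step in Pajor's proof of Sauer's lemma [12], and it is used in [2, 3, 10]. Estimate (5) is standard. The $\Psi$-dimensions come from [7] and were adapted to margins in [11]. The word "fingerprint", and the use of a maximal set in place of an algorithm, come from work on hypergraph containers [8, 9]. A similar extremal choice is familiar from the study of sunflowers [5].

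Finally, covers of partial classes can be derived from sample compression and $\epsilon$-nets [4]. A better dependence on the sample size is also known for scalar classes when the radius is a larger multiple of the margin [13, 1]. Those results have other aims, and we do not claim to recover them.

## 6 Conclusions and Future Work

The generalized Sauer lemma of [10] follows from choosing a maximal set in (2) and counting the possible choices. The proof removes the leading factor $2$ and replaces $Q$ with $e/d$ in the base. It also applies to any class with values in $[-\gamma,\gamma]^Q$. The factor $9^Q$ arises because a fingerprint records every component at each of its points. It would be interesting to know how far this factor can be reduced for the kernel machines that motivated the theory.
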